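# Learning by Discarding: The Sample Complexity of Ranked Ranges and Convex Chance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that ignores its largest losses chooses which samples to fit, and this choice can cause overfitting. We determine its statistical cost for i.i.d. convex losses and constraints in $\mathbb R^d$, with no Lipschitz, moment or VC assumption.

First, if $m$ of $n$ sampled convex constraints are discarded optimally, with lexicographic tie-breaking, then at any fixed confidence the solution violates a new constraint with probability at most $(m+O(\sqrt{md}+d))/n$. This removes the logarithm from the sampling-and-discarding bound and gives the optimal sample complexity of convex chance-constrained programming for violation levels up to $1/2$ and small tolerances.

Second, we consider the average of ranked range (AoRR) between rank fractions $\mu\le\nu$, for nonnegative lower semicontinuous convex losses on a convex body. Matching its optimum up to a shift of $\varepsilon$ in rank, with confidence $1-\delta$, takes
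$$\Theta\!\left(\frac{\mu d+(\nu-\mu)\,d\log(\nu/\varepsilon)+\nu\log(1/\delta)}{\varepsilon^2}\right)$$
samples when $d\ge2$, $0<\mu\le1/2$, $\varepsilon\le\mu^2/(200\nu)$ and $\delta\le1/4$. Minimizing the empirical AoRR directly can fail even in the plane. Our results concern sample size, not running time.

## 1 Introduction

Discarding the worst samples is a common way to make a learning objective robust. Hu, Ying, Wang and Lyu [16] developed this idea into the *sum of ranked range* (SoRR), which sorts $n$ individual losses and adds those ranked $m+1$ to $k$. Its normalized form is the AoRR aggregate loss. The case $k=m+1$ minimizes the largest loss that remains after $m$ samples are discarded. In stochastic programming, this case is the standard sample approximation of a chance constraint [2, 5, 21].

Trimming is meant for losses that may be arbitrarily large, so its guarantees should not depend on their size. Uniform convergence bounds for rank-based risks [19, 20] instead control the range of the losses and the complexity of the loss class. Convexity alone controls neither. Scenario theory [2, 5] needs only convexity, but it treats a single rank, and its bound exceeds the natural lower bound by a logarithmic factor.

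In this work, we determine the sample complexity for both single ranks and ranked ranges. The main tool is a packing lemma. Solutions that are nearly optimal for their violation probability have the metric entropy of a class of VC dimension $O(d)$, at all scales above their suboptimality. This holds although the class of all solutions can have infinite VC dimension. Our contributions are as follows.

- We prove a generalization bound without logarithmic factors for optimal discarding, in convex programs and other problems of bounded combinatorial dimension. For convex chance constraints at level $\mu\le1/2$ and tolerance $\varepsilon\le\mu/200$, no method improves on it by more than a constant factor.
- We show that the AoRR of nonnegative convex losses can be learned up to a small shift in rank with no tail or Lipschitz assumption. Our bounds match in the range stated in the abstract. A logarithm is necessary there, and its coefficient is proportional to the width of the range.
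- We show that the regularized empirical SoRR minimizer can be wrong by almost the whole width of the range, in dimension two and at arbitrarily large sample sizes.
- We deduce that the hard-margin SVM with optimally discarded samples attains the minimax agnostic rate for halfspaces, including the dependence on the best achievable error.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\lesssim$ hides such a constant. Logarithms are natural, $0<\delta\le1/4$, and the events we consider are assumed measurable.

## 2 Optimal Discarding

Let $(X,\preceq)$ be a totally ordered set of solutions, where smaller is better. A *constraint* is a subset of $X$, and $x$ *violates* it if $x$ lies outside it.

**Definition 1.** A class of constraints has *dimension at most* $D\ge1$ if, for every finite list $S$ of its members,

- there is a least solution $x(S)$ satisfying all of $S$, and
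- $x(S)=x(B)$ for some sublist $B$ of at most $D$ entries, called a *basis*.

This is the concrete form of an LP-type problem [22]. Our main example is a *convex program*. Its domain is a closed convex subset of $\mathbb R^d$, its constraints are closed and convex, and its objective is convex with compact sublevel sets. We order points by objective value and break ties lexicographically. To represent infeasibility, we add a greatest element $\infty$ that satisfies every constraint. The points preceding $x(S)$ form a convex set disjoint from the intersection of $S$, so Helly's theorem gives $D\le d+1$.

Let $S$ consist of $n$ independent constraints with law $P$. Write $A(x)$ for the set of constraints that $x$ violates, and $V(x)=P(A(x))$. Define
$$\mathcal X_m(S)=\{x(S'):\ S'\text{ is a sublist of }S,\ x(S')\text{ violates at most }m\text{ entries of }S\}.$$
*Optimal discarding* returns $\hat x_m$, the least solution that violates at most $m$ entries of $S$. It is the least element of $\mathcal X_m(S)$, because $x(S\setminus A(x))\preceq x$ for every $x$.

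**Theorem 1.** *Suppose the constraints have dimension at most $D$. Fix integers $0\le j\le m$, and put $D_\delta=D+\log(1/\delta)$. With probability at least $1-\delta$, every $x\in\mathcal X_m(S)$ with $x\preceq\hat x_{m-j}$ satisfies*
$$nV(x)\le m+C\left(\sqrt{mD_\delta}+D_\delta+\sqrt{jD\log(2+m/D)}\right).$$
*In particular, taking $j=0$,*
$$nV(\hat x_m)\le m+C\left(\sqrt{mD_\delta}+D_\delta\right).\tag{1}$$

The proof is in Appendix A.1. The parameter $j$ measures how far the discarding is from optimal. For $j=m$ the condition on $x$ holds automatically, and we recover the order of the bounds of Campi and Garatti [5] and Calafiore [2] for arbitrary discarding rules. The logarithm disappears once $j\le m/\log(2+m/D)$, so approximate optimality is enough.

The case $m=0$ of Eq. (1) is known [1, 4]. Bounds without the logarithm are also known for rules that repeatedly remove support constraints [3, 23], but those rules need not approach the chance-constrained optimum. Optimal removal has been analyzed through the number of samples that determine its solution [10, 25]. To our knowledge, Eq. (1) is new. It does not follow from the existence of small bases alone, since general compression schemes do incur a logarithm [12].

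Nor does it follow from uniform convergence over $X$. Convex hulls of points on a circle show that the sets $A(x)$ have infinite VC dimension already for $d=2$. We use optimality instead. Given $x$, solve the problem on a small random sample of the constraints that $x$ satisfies. The result $y$ is at least as good as $x$, and it violates few constraints that $x$ satisfies. If $x$ is nearly optimal for its violation probability, then $V(y)$ cannot be much smaller than $V(x)$. Hence $A(x)$ and $A(y)$ are close in symmetric difference. There are few possible $y$, and this gives a substitute for Haussler's packing bound [14].

### 2.1 Chance Constraints

A chance-constrained program minimizes the objective subject to $V(x)\le\mu$.

**Corollary 1.** *Consider a convex program in $\mathbb R^d$ in which $V(x)\le\mu$ for some $x\neq\infty$. Let $\varepsilon>0$,*
$$n\ge C(\mu+\varepsilon)\frac{d+\log(1/\delta)}{\varepsilon^2},\qquad m=\lfloor(\mu+\varepsilon/2)n\rfloor .$$
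*With probability at least $1-\delta$, the solution $\hat x_m$ is finite, its objective is at most the chance-constrained optimum, and $V(\hat x_m)\le\mu+\varepsilon$.*

*If the domain has nonempty interior, $\mu\le1/2$ and $\varepsilon\le\mu/200$, then every method with this guarantee for all such $P$ needs $n\gtrsim\mu(d+\log(1/\delta))/\varepsilon^2$.*

The proof is in Appendix A.2.

## 3 AoRR Aggregate Loss

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. An *individual loss* is a lower semicontinuous convex function $s:\Theta\to[0,\infty)$. The learner receives independent losses from an unknown law $P$. Define the upper quantile
$$Q_\theta(u)=\inf\{\lambda\ge0:\ P(s(\theta)>\lambda)\le u\}.$$
It is nonincreasing and right-continuous in $u$, and it vanishes for $u\ge1$.

Fix $0<\mu\le\nu\le1$ and let $\omega=\nu-\mu$. The population AoRR, with its range shifted by $\varepsilon\ge0$, is
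$$R_\varepsilon(\theta)=\int_0^1Q_\theta(\mu+\varepsilon+\omega u)\,du .$$
We write $\hat Q_\theta$ and $\hat R_\varepsilon$ for the same quantities under the empirical law. If $s_{[i]}(\theta)$ is the $i$-th largest sampled loss, $\mu=m/n$ and $\nu=k/n$ with $m<k$, then
$$\hat R_0(\theta)=\frac1{k-m}\sum_{i=m+1}^k s_{[i]}(\theta),$$
which is the objective of [16]. The case $\omega=0$ is a quantile, or value-at-risk. The case $\nu=1$ is a trimmed mean.

**Definition 2.** A parameter $\theta$ is *$\varepsilon$-optimal in rank* if $R_\varepsilon(\theta)\le\min_{\theta'\in\Theta}R_0(\theta')$.

Such a parameter matches the optimal value when it may trim a further $\varepsilon$ fraction of the population. Unlike an additive error, this criterion is unchanged by rescaling the losses. For losses in $[0,1]$ and $\omega>0$, it implies the additive guarantee $R_0(\theta)\le\min R_0+\varepsilon/\omega$.

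### 3.1 Sample Complexity

**Theorem 2.** *Let $0<\varepsilon\le\nu/2$ and*
$$N=\frac{\mu d+\omega d\log(\nu/\varepsilon)+\nu\log(1/\delta)}{\varepsilon^2}.$$

*(a) For every $P$, Algorithm 1 uses $O(N)$ samples and returns a parameter that is $\varepsilon$-optimal in rank with probability at least $1-\delta$.*

*(b) Suppose $d\ge2$, $\mu\le1/2$ and $\varepsilon\le\mu^2/(200\nu)$. Every learner with this guarantee, possibly randomized, needs $\Omega(N)$ samples.*

*The implied constants are absolute.*

The proof is in Appendices A.3 and A.4. For fixed $\mu,\nu,\delta$, a single rank therefore costs $\Theta(d/\varepsilon^2)$ samples, while a range of positive width costs $\Theta(d\log(1/\varepsilon)/\varepsilon^2)$. In the lower bound, the trimmed losses confine the learner to one of $(1/\varepsilon)^{\Omega(d)}$ small neighborhoods. The losses inside the range then assign independent noisy values to these neighborhoods.

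Algorithm 1 builds a finite set of candidates and validates them on fresh data, a pattern we take from Hopkins et al. [15]. It rounds the losses in the range to an arithmetic progression, whose unknown offset $\lambda$ and step $b$ become two extra variables of a convex program. On the lexicographically ordered set
$$X^+=\{(\lambda,\theta,b):\ \theta\in\Theta,\ 0\le b\le\lambda\},$$
define the constraint $G_{s,c}=\{s(\theta)\le\lambda+cb\}$ for each loss $s$ and integer $c$.

> **Algorithm 1: Learning the AoRR**
>
> **Initialization.** If $\nu>1/2$, replace each sample by the zero loss with probability $1/2$, and halve $\mu,\nu,\omega,\varepsilon$. Set $\eta=\varepsilon/64$, $J=\lceil\omega/\eta\rceil$, $\tau=\lceil C(d+\log(1/\delta))/\eta\rceil$ and $\ell=4\nu\tau(2J+1)$.
>
> 1. Draw $s_1,\dots,s_\tau$. For $-J\le j\le J$, let $S_j$ list all $G_{s_i,c}$ with $i\le\tau$ and $j\le c\le J$.
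> 2. Let $\mathcal T$ be the set of $\theta$-components of $\bigcup_j\mathcal X_\ell(S_j)$.
> 3. Draw $n=\lceil CN\rceil$ fresh losses. Return the $\theta\in\mathcal T$ for which $(\hat R_{3\eta}(\theta),\theta)$ is lexicographically least.

Theorem 2 also quantifies the robustness that motivates the AoRR. Suppose the samples are i.i.d. from a contaminated law on individual losses, within total variation distance $\zeta\le1-\nu$ of $P$. The quantiles of the two laws differ by a shift of at most $\zeta$ in rank. Running Algorithm 1 at levels $(\mu+\zeta,\nu+\zeta)$ therefore gives a parameter that is $(\varepsilon+2\zeta)$-optimal in rank for $P$, however large the contaminating losses are.

### 3.2 Direct Minimization

For $\omega=0$, direct minimization already attains the bound of Theorem 2. Indeed, minimizing $s_{[m+1]}(\theta)$ with lexicographic tie-breaking is optimal discarding for the constraints $\{(\lambda,\theta):s(\theta)\le\lambda\}$, so Corollary 1 applies. For wider ranges, direct minimization can fail.

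**Proposition 1.** *Let $\Theta$ be the unit disk, $\kappa\ge0$, and $1\le m<k\le n$ with $k-m>3\sqrt k$. Put $\mu=m/n$ and $\nu=k/n$. There is a law $P$, depending on these parameters, for which the following holds with probability at least $1/2$. The objective*
$$\sum_{i=m+1}^ks_{[i]}(\theta)+\kappa\|\theta\|^2$$
*has a unique minimizer, and this minimizer is not $\varepsilon$-optimal in rank for $\varepsilon=\omega-3\sqrt k/n$.*

The proof is in Appendix A.5. Both this example and the logarithmic lower bound use Feldman's construction of convex losses supported on small caps [9]. The losses are very steep, so they do not conflict with guarantees that assume a bounded Lipschitz constant.

## 4 Binary Classification

Let $(a,y)\in\mathbb R^d\times\{\pm1\}$ have an arbitrary law. Put $\mathrm{err}(\theta)=P(y\theta^\top a\le0)$ and $\mathrm{err}^*=\inf_\theta\mathrm{err}(\theta)$. Given $n$ independent examples, let $\hat\theta$ have minimum norm among the vectors that satisfy as many inequalities $y_i\theta^\top a_i\ge1$ as possible, with ties broken lexicographically. This is an empirical error minimizer. Equivalently, it is the shortest vector whose $(m+1)$-th largest hinge loss is zero, for the smallest possible $m$.

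**Corollary 2.** *With probability at least $1-\delta$,*
$$\mathrm{err}(\hat\theta)\le\mathrm{err}^*+C\sqrt{\frac{\mathrm{err}^*\,(d+\log(1/\delta))}{n}}+C\,\frac{d+\log(1/\delta)}n .$$

The proof is in Appendix A.6. The rate matches the classical minimax lower bounds for $\mathrm{err}^*$ bounded away from $1/2$ [8]. The separable case is due to Bousquet et al. [1]. For some other VC classes, Hanneke, Larsen and Zhivotovskiy [13] showed that every proper learner loses a factor $\sqrt{\log(1/\mathrm{err}^*)}$, and they used an improper learner to avoid this loss. Corollary 2 shows that for halfspaces a tie-breaking rule suffices.

## 5 Conclusion

Optimal discarding of convex constraints generalizes without the logarithmic loss in the bounds for arbitrary discarding. Averaging over a range of ranks brings a logarithm back, in proportion to the width of the range, and the optimal rate is then not attained by direct minimization.

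We have not optimized constants, so the explicit bounds of [2, 5] may be numerically better at moderate sample sizes. Our learners may take time exponential in $d$. The exact sample complexity for $\varepsilon>\mu^2/(200\nu)$ is not determined here.

## 6 Broader Impact

This work is theoretical. Its guarantees apply to decisions that must hold with a prescribed probability, provided the samples are independent and representative. They say nothing about the losses in the trimmed fraction, which may contain a small subpopulation as well as outliers.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We need three lemmas. The first is known: part (a) is the Clarkson–Shor argument [7, 22], and part (b) is the sampling lemma [11].

**Lemma 1.** *Suppose the constraints have dimension at most $D$.*

*(a) For every list $S$ and real $\ell\ge0$, we have $|\mathcal X_\ell(S)|\le(e(1+\ell/D))^D$.*

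*(b) Fix $x\in X$. Let $T$ consist of $\tau$ independent constraints with law $P$, and let $y=x(T\setminus A(x))$. Then $y\preceq x$ and $\mathbb E\,P(A(y)\setminus A(x))\le D/(\tau+1)$.*

**Proof.** (a) Keep each entry of $S$ independently with probability $p=D/(D+\ell)$. A given $x\in\mathcal X_\ell(S)$ is the optimum of the kept list whenever its basis is kept and its violated entries are dropped. This has probability at least $p^D(1-p)^\ell\ge(e(1+\ell/D))^{-D}$. The kept list has only one optimum, so the bound follows.

(b) Since $x$ satisfies $T\setminus A(x)$, we have $y\preceq x$. Draw $\tau+1$ constraints, and fix a basis of those that $x$ satisfies. Deleting an entry outside this basis leaves their optimum unchanged. Thus at most $D$ entries are satisfied by $x$ but violated by the optimum computed without them. Exchangeability gives the bound. ∎

For events $A,A'$, write $\rho(A,A')=P(A\triangle A')$. Call $\mathcal N\subset X$ *$(L,g)$-tight* if
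$$V(x)\le L\quad\text{and}\quad V(y)\ge V(x)-g\qquad\text{for all }x\in\mathcal N\text{ and all }y\in X\text{ with }y\preceq x .$$

**Lemma 2 (packing).** *Let $\mathcal N$ be $(L,g)$-tight, and let $r>0$ with $r\ge4g$. If $x_1,\dots,x_M\in\mathcal N$ and the sets $A(x_i)$ have pairwise distances greater than $r$, then*
$$M\le2\big(e(1+128L/r)\big)^D .$$

**Proof.** Draw one list $T$ of $\tau=\lfloor32D/r\rfloor$ independent constraints, and put $y_i=x(T\setminus A(x_i))$. Call $i$ *good* if $P(A(y_i)\setminus A(x_i))\le r/8$ and $x_i$ violates at most $4\tau L$ entries of $T$. By Lemma 1(b) and Markov's inequality, each $i$ is good with probability at least $1/2$. Fix a list $T$ with at least $M/2$ good indices.

For good $i$, tightness gives
$$\rho(A(x_i),A(y_i))=2P(A(y_i)\setminus A(x_i))+V(x_i)-V(y_i)\le r/4+g\le r/2 .$$
Hence the good indices have distinct $y_i$. Every entry of $T$ violated by $y_i$ is violated by $x_i$, so these $y_i$ lie in $\mathcal X_{4\tau L}(T)$. Apply Lemma 1(a). ∎

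The next lemma is standard chaining, as in [18, 24], stopped at scale $g$. Near-optimality is also used to reduce variance in [6], for averages of Lipschitz convex losses.

**Lemma 3.** *Let $\mathcal N$ be $(L,g)$-tight. Let $\mathcal F$ be a family of at most $e^H$ events, $H\ge0$, each within distance $g$ of some $A(x)$ with $x\in\mathcal N$. Let $Z$ be a process on $\mathcal F\cup\{\emptyset\}$ with $Z(\emptyset)=0$ and*
$$\Pr\left(|Z(A)-Z(A')|>4\sqrt{\rho(A,A')u/n}+4u/n\right)\le2e^{-u}\qquad(u>0).\tag{2}$$
*If $t\ge1$ and $(D+H+t)/n\le g\le L$, then with probability at least $1-e^{-t}$,*
$$\max_{A\in\mathcal F}|Z(A)|\lesssim\sqrt{L(D+t)/n}+\sqrt{gH/n}.$$

**Proof.** Put $r_i=2^{-i}L$, and let $I$ be the last index with $r_I\ge g$. For $0\le i\le I$, take a maximal subfamily $\mathcal F_i\subset\mathcal F$ with pairwise distances greater than $6r_i$. The associated sets $A(x)$ are more than $4r_i$ apart, so Lemma 2 gives $\log|\mathcal F_i|\lesssim D(i+1)$.

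For each $A\in\mathcal F$, choose $A_i\in\mathcal F_i$ within distance $6r_i$ of $A$. Telescope $Z(A)$ along $\emptyset,A_0,\dots,A_I,A$. The links ending at level $i$ have length at most $18r_i$, and there are at most $e^{CD(i+1)}$ of them. The final links have length at most $12g$, and there are at most $e^H$ of them.

Apply Eq. (2) with $u=C(D+t)(i+1)$ at level $i$, and with $u=H+t+2$ for the final links. For large $C$, all these bounds hold together with probability at least $1-e^{-t}$. Since $r_i\ge g\ge(D+H+t)/n$, their sum is at most a constant times
$$\sum_{i=0}^I(i+1)\sqrt{r_i(D+t)/n}+\sqrt{g(H+t)/n}\ \lesssim\ \sqrt{L(D+t)/n}+\sqrt{gH/n}.\qquad∎$$

**Proof of Theorem 1.** Put $t=\log(10/\delta)$ and $\bar D=D+t$. Call $x$ *admissible* if $x\in\mathcal X_m(S)$ and $x\preceq\hat x_{m-j}$.

*Symmetrization.* Let $S'$ be an independent copy of $S$. Let $v(x)$ and $v'(x)$ count the violations of $x$ in $S$ and $S'$, and set $z=v'-v$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [17]. Therefore, for every $\Delta>0$,
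$$\Pr\big(\exists\text{ admissible }x:\ nV(x)\ge m+\Delta+1\big)\le2\Pr\big(\exists\text{ admissible }x:\ z(x)>\Delta\big).\tag{3}$$

Condition on the $n$ pairs formed by the $i$-th entries of $S$ and $S'$. The remaining randomness is an independent fair swap within each pair. Let $X'$ be the finite set of optima of sublists of these $2n$ entries, and let $\ell(x)=v(x)+v'(x)$. Neither depends on the swaps. Every admissible $x$ lies in $X'$, and the $2n$ constraints restricted to $X'$ still have dimension at most $D$.

*A first bound.* Put $h(\ell)=t+D\log(e(1+\ell/D))$. List $X'$ in nondecreasing order of $\ell(x)$. By Lemma 1(a), its $i$-th member satisfies $t+2\log i\le2h(\ell(x))$. Hoeffding's inequality and a union bound show that, with probability at least $1-4e^{-t}$,
$$|z(x)|\le2\sqrt{\ell(x)h(\ell(x))}\qquad\text{for all }x\in X'.\tag{4}$$

Since $\log(1+u)\le u/16+2$, we have $h(\ell)\le\ell/16+3\bar D$. The right side of Eq. (4) is therefore at most $\ell/4+4h(\ell)\le\ell/2+12\bar D$. As $\ell=2v+z$, Eq. (4) implies that every admissible $x$ satisfies
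$$\ell(x)\le\Lambda:=24(m+\bar D).$$
Write $h=h(\Lambda)$ and $\gamma=2\sqrt{\Lambda h}$. Then $h\le\Lambda/4$, so $4h\le\gamma\le\Lambda$.

*Localization.* Assume Eq. (4), let $x$ be admissible, and let $y\in X'$ with $y\prec x$. Since $y\prec\hat x_{m-j}$, we have $v(y)>m-j\ge v(x)-j$. If $\ell(y)\le\Lambda$, then Eq. (4) gives $\ell(y)\ge\ell(x)-2j-2\gamma$. If $\ell(y)>\Lambda$, this inequality is immediate. So $x$ belongs to
$$\mathcal N=\{x\in X':\ \ell(x)\le\Lambda,\ \ \ell(y)\ge\ell(x)-2(j+\gamma)\text{ for all }y\in X'\text{ with }y\preceq x\}.$$
This set does not depend on the swaps.

*Chaining.* Under the uniform law on the $2n$ entries, $\mathcal N\subset X'$ is $(L,g)$-tight with $L=2\Lambda/n$ and $g=(j+\gamma)/n$. It has at most $e^H$ elements, where $H=h-t$. The process $z/n$ satisfies Eq. (2) by Hoeffding's inequality. Moreover, $D+H+t\le2h\le\gamma$ and $g\le L$. By Lemma 3, with probability at least $1-e^{-t}$,
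$$\max_{x\in\mathcal N}|z(x)|\lesssim\sqrt{\Lambda\bar D}+\sqrt{(j+\gamma)H}.$$

The function $D\mapsto D\log(1+\Lambda/D)$ is increasing, so
$$h\le\bar D\log(e(1+\Lambda/\bar D))\lesssim\Lambda^{1/3}\bar D^{2/3}.$$
Consequently $\gamma H\le2\Lambda^{1/2}h^{3/2}\lesssim\Lambda\bar D$. Also $H\lesssim D\log(2+m/D)+t$ and $jt\le\Lambda\bar D$. For
$$\Delta=C\left(\sqrt{\Lambda\bar D}+\sqrt{jD\log(2+m/D)}\right),$$
the right side of Eq. (3) is thus at most $10e^{-t}=\delta$. Since $\sqrt{\Lambda\bar D}\lesssim\sqrt{mD_\delta}+D_\delta$, the theorem follows. ∎

### A.2 Proof of Corollary 1

The constraints are closed, so $V$ is lower semicontinuous by Fatou's lemma. Hence there is a least finite point $x_\mu$ with $V(x_\mu)\le\mu$. By Bernstein's inequality, it violates at most $m$ samples with probability at least $1-\delta/2$, and then $\hat x_m\preceq x_\mu$. Eq. (1) gives $V(\hat x_m)\le\mu+\varepsilon$ with probability at least $1-\delta/2$.

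The lower bound is the first construction of Appendix A.4, with each loss $s$ replaced by the constraint $\{s=0\}$. ∎

### A.3 Proof of Theorem 2(a)

The replacement in the initialization changes $Q_\theta(u)$ to $Q_\theta(2u)$, so we may assume $\nu\le1/2$. Put $t=\log(10/\delta)$, and note that $N\gtrsim\nu(d+t)/\varepsilon^2$ and $\tau\lesssim N$.

By Fatou's lemma, $Q_\theta(u)$ and $R_0(\theta)$ are lower semicontinuous in $\theta$. Let $x^*=(\lambda^*,\theta^*)$ be the lexicographically least pair $(\lambda,\theta)$ with $R_0(\theta)\le\lambda$. Then $\lambda^*=\min R_0$.

**Lemma 4.** *There are $b^*\in[0,\lambda^*]$, a label $c(s)\in\{-J,\dots,J\}\cup\{\infty\}$ for each loss, and an integer $c_0\in[-J,J]$ such that:*

*(i) $s(\theta^*)\le\lambda^*+c(s)b^*$ whenever $c(s)$ is finite;*

*(ii) $c(s)\ge c_0$ always, and $P(c(s)>c_0)\le2\nu$;*

*(iii) some nonincreasing integer-valued function $q$ on $[\mu+\eta,\nu+\eta]$ satisfies $P(c(s)>q(u))\le u$ and $\int_0^1q(\mu+\eta+\omega u)\,du\le0$.*

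**Proof.** Write $Q=Q_{\theta^*}$, $\alpha=Q(\nu)$ and $\beta=Q(\mu+\eta)$. Note that $\alpha\le\lambda^*$.

If $\beta\le\lambda^*$, take $b^*=0$, $c_0=0$ and $q=0$. Set $c(s)=0$ when $s(\theta^*)\le\beta$, and $c(s)=\infty$ otherwise.

If $\beta>\lambda^*$, then $\beta>\alpha$ and hence $\eta<\omega$. Put $b^*=\eta(\beta-\alpha)/\omega$. Since $\omega\lambda^*\ge\eta\beta$, we have $0<b^*\le\lambda^*$. Define the nondecreasing function
$$F(y)=\left\lceil\frac{\max(y,\alpha)-\lambda^*}{b^*}\right\rceil\quad(y\le\beta),\qquad F(y)=\infty\quad(y>\beta).$$
Its finite values lie in $[-J,J]$. Set $c(s)=F(s(\theta^*))$, $c_0=F(\alpha)$ and $q(u)=F(Q(u))$. Then (i), (ii) and the tail bound in (iii) hold by construction. Finally,
$$\int_{\mu+\eta}^{\nu+\eta}\max(Q(u),\alpha)\,du\le\omega\lambda^*-\eta\beta+\eta\alpha=\omega(\lambda^*-b^*).$$
Rounding up adds at most one, so the average of $q$ is at most zero. ∎

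**Step 1: a good candidate exists.** Put $G_{s,\infty}=X^+$. The constraints $G_{s,c}$ define a convex program in $\mathbb R^{d+2}$. Let $(\lambda',\theta',b')$ be the optimum of the independent constraints $G_{s_i,c(s_i)}$, $i\le\tau$. By (i), $(\lambda',\theta')\preceq x^*$.

By Eq. (1) with $m=0$, with probability at least $1-e^{-t}$ this optimum violates a fresh $G_{s,c(s)}$ with probability at most $\eta$. In that case (iii) gives
$$P\big(s(\theta')>\lambda'+q(u)b'\big)\le u+\eta<1\qquad\text{for }u\in[\mu+\eta,\nu+\eta].$$
Thus $Q_{\theta'}(u+\eta)\le\lambda'+q(u)b'$. Averaging over $u$ yields
$$R_{2\eta}(\theta')\le\lambda',\qquad(\lambda',\theta')\preceq x^*.\tag{5}$$

By (ii) and a Chernoff bound, with probability at least $1-e^{-t}$ at most $4\nu\tau$ sampled labels exceed $c_0$. If $c(s_i)=c_0$, the optimum satisfies every $G_{s_i,c}$ with $c\ge c_0$. It therefore belongs to $\mathcal X_\ell(S_{c_0})$, and $\theta'\in\mathcal T$.

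By Lemma 1(a),
$$\log|\mathcal T|\lesssim d\log(\nu/\varepsilon)+t.\tag{6}$$
From now on, condition on a first sample for which Eq. (5) holds and $\theta'\in\mathcal T$.

**Step 2: competitive candidates are estimated accurately.** Put $g_0=\sqrt{\eta\nu}$. Since $\eta\le\nu/128$, we have $8\eta\le g_0\le\nu/8$. Call $\theta\in\mathcal T$ *competitive* if there is $\lambda\ge0$ with
$$(\lambda,\theta)\preceq x^*\quad\text{and}\quad P(s(\theta)>\lambda)\le\nu+g_0 .$$

Consider the constraints $\{s(\theta)\le\lambda\}$ on $[0,\infty)\times\Theta$. Every $(\lambda,\theta)\prec x^*$ has violation probability greater than $\mu$. Otherwise $R_0(\theta)\le Q_\theta(\mu)\le\lambda$, contradicting the choice of $x^*$. Hence
$$\mathcal N=\{x\prec x^*:\ V(x)\le\nu+g_0\}$$
is $(2\nu,g)$-tight with $g=\omega+g_0$.

For the analysis, attach an independent uniform variable to each loss. For $0<u<1$, we can then choose events $B_{\theta,u}$, increasing in $u$, with probability exactly $u$ and
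$$\{s(\theta)>Q_\theta(u)\}\subset B_{\theta,u}\subset\{s(\theta)\ge Q_\theta(u)\}.$$
For every $\lambda$, one of $B_{\theta,u}$ and $\{s(\theta)>\lambda\}$ contains the other.

Let $U$ be the grid of spacing $\eta/2$ in $[\mu,\nu+g_0]$ that starts at $\mu$. If $\theta\ne\theta^*$ is competitive with witness $\lambda$, then $(\lambda,\theta)\in\mathcal N$. Each $B_{\theta,u}$ with $u\in U$ is within distance $g$ of $A(\lambda,\theta)$, because the two events are nested and both probabilities lie in $[\mu,\nu+g_0]$.

Let $P_n$ be the empirical law of the second sample. Apply Lemma 3 to these events with $Z=P_n-P$, which satisfies Eq. (2) by Bernstein's inequality. By Eq. (6), we may take $H\lesssim d\log(\nu/\varepsilon)+t$, with $e^H\ge|\mathcal T||U|$. The choice of $n$ gives $(D+H+t)/n\le\eta\le g$. With probability at least $1-e^{-t}$, all the deviations are at most
$$C\sqrt{\frac{\nu(d+t)}n}+C\sqrt{\frac{(\omega+g_0)(d\log(\nu/\varepsilon)+t)}n}<\frac\eta2 .$$
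The last inequality uses $g_0\log(\nu/\varepsilon)\lesssim\nu$ and a large enough constant in $n$.

The same bound holds for $\theta^*$ with probability at least $1-e^{-t}$. To see this, apply Bernstein's inequality to $B_{\theta^*,\mu}$ and to the sets $B_{\theta^*,u}\setminus B_{\theta^*,\mu}$, $u\in U$, which have probability at most $g$.

Thus $|P_n(B_{\theta,u})-u|<\eta/2$ for every competitive $\theta$ and every $u\in U$. For grid points $u\ge\mu+\eta$, this implies
$$\hat Q_\theta(u+\eta/2)\le Q_\theta(u)\le\hat Q_\theta(u-\eta/2).$$
By monotonicity between grid points, $Q_\theta(w+\eta)\le\hat Q_\theta(w)\le Q_\theta(w-\eta)$ for $w\in[\mu+3\eta,\nu+3\eta]$. Therefore
$$R_{4\eta}(\theta)\le\hat R_{3\eta}(\theta)\le R_{2\eta}(\theta)\qquad\text{for every competitive }\theta.\tag{7}$$

**Step 3: the output is competitive.** By Bernstein's inequality and Eq. (6), with probability at least $1-e^{-t}$,
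$$P_n(B_{\theta,\nu+g_0})>\nu+g_0/2>\nu+3\eta\qquad\text{for all }\theta\in\mathcal T.\tag{8}$$
Indeed, the deviations here are at most a small constant times $\eta\sqrt{\log(\nu/\eta)}\le g_0$.

By Eq. (5), $Q_{\theta'}(\nu+2\eta)\le\lambda'$, so $\theta'$ is competitive. Let $\hat\theta$ be the output and $\hat\lambda=\hat R_{3\eta}(\hat\theta)$. Eqs. (5) and (7) give
$$(\hat\lambda,\hat\theta)\preceq(\hat R_{3\eta}(\theta'),\theta')\preceq(\lambda',\theta')\preceq x^* .$$

Since $\hat\lambda\ge\hat Q_{\hat\theta}(\nu+3\eta)$, the event $\{s(\hat\theta)>\hat\lambda\}$ has empirical probability at most $\nu+3\eta$. By Eq. (8), it cannot contain $B_{\hat\theta,\nu+g_0}$, so it is contained in that event. Hence $\hat\theta$ is competitive, and Eq. (7) yields
$$R_\varepsilon(\hat\theta)\le R_{4\eta}(\hat\theta)\le\hat\lambda\le\lambda^*.$$
The total failure probability is at most $5e^{-t}<\delta$. ∎

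### A.4 Proof of Theorem 2(b)

We use a standard form of Fano's inequality.

**Lemma 5.** *Let $(P_v)_{v\in W}$, with $|W|\ge2$, have pairwise Kullback–Leibler divergences at most $K$. If a test on $n$ samples identifies every $v$ with probability at least $1-\delta$, then $nK\ge\frac16\log(|W|/\delta)$.*

**Proof.** Fix $v'$. Under $P_{v'}$, some answer $v\ne v'$ has probability at most $2\delta/|W|$. Under $P_v$, this answer has probability at least $3/4$. Data processing gives $nK\ge\frac34\log(|W|/(2\delta))-\log2$. The claim follows because $|W|/\delta\ge8$. ∎

After an affine change of coordinates, assume $[-1,1]^d\subset\Theta$. The hypotheses imply $\varepsilon\le\mu/200$.

**First construction.** This part uses only $\mu\le1/2$ and $\varepsilon\le\mu/200$. By greedy selection and Hoeffding's inequality, there is $W\subset\{\pm1\}^d$ with $|W|\ge e^{d/8}$ and pairwise Hamming distances greater than $d/4$. Put $\Delta=10\varepsilon/\mu\le1/20$. Under $P_v$, the loss is

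- $|\theta_i-\sigma|$ with probability $\dfrac{\mu(1+\Delta\sigma v_i)}{2d(1-\Delta)}$, for each $i\le d$ and $\sigma=\pm1$;
- the constant $1$ with probability $\mu/2$;
- zero with the remaining probability.

Then $P_v(s(v)>0)=\mu$, so $\min R_0=0$. By right-continuity of the quantile, a parameter $\theta$ that is $\varepsilon$-optimal in rank must satisfy $P_v(s(\theta)>0)\le\mu+\varepsilon$.

Each coordinate with $\theta_i\ne v_i$ raises this probability above $\mu$ by at least $\mu\Delta/d=10\varepsilon/d$. So $\theta$ differs from $v$ in at most $d/10$ coordinates, and it identifies $v$. The pairwise divergences are $O(\mu\Delta^2)=O(\varepsilon^2/\mu)$. Lemma 5 gives
$$n\gtrsim\mu(d+\log(1/\delta))/\varepsilon^2.\tag{9}$$

If $\omega<16\varepsilon$, then $\nu\le2\mu$ and $\omega\log(\nu/\varepsilon)\lesssim\mu$, so Eq. (9) proves the theorem. Assume from now on that $\omega\ge16\varepsilon$.

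**Second construction.** Let $r=\lfloor d/2\rfloor$ and $q=\lfloor\mu/(8\varepsilon)\rfloor\ge25$. Since $(\mu/\varepsilon)^2\ge\nu/\varepsilon$, we have $\log q\gtrsim\log(\nu/\varepsilon)$.

Take distinct points $p_1,\dots,p_q$ on the unit circle. Split the first $2r$ coordinates of $\theta$ into planar blocks $\theta^{(1)},\dots,\theta^{(r)}$. Greedy selection gives a code $W\subset\{p_1,\dots,p_q\}^r$ whose members pairwise differ in more than $r/4$ blocks, with
$$|W|\ge\frac{q^r}{2^rq^{r/4}}\ge q^{r/2}.$$
Append a zero coordinate if $d$ is odd, and let $\mathcal K$ be the convex hull of $W$.

Define a random convex penalty $\pi$. For each $i\le r$ and $j\le q$, with probability $\mu/((q-1)r)$ it is the *block penalty*
$$\pi(\theta)=\mathrm{dist}(\theta,\mathcal K)+\|\theta^{(i)}-p_j\|.$$
Otherwise, $\pi(\theta)=\mathrm{dist}(\theta,\mathcal K)$. Every $v\in W$ has $\Pr(\pi(v)>0)=\mu$. We claim that
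$$\Pr(\pi(\theta)>0)\le\mu+2\varepsilon\quad\Longrightarrow\quad\theta\in W.\tag{10}$$

Such a $\theta$ must lie in $\mathcal K$. If a fraction $f$ of its blocks lie outside $\{p_1,\dots,p_q\}$, the probability in Eq. (10) equals $\mu+f\mu/(q-1)$, so $f\le1/4$. Each $p_j$ is an extreme point of the disk. Hence all codewords with positive weight in a convex representation of $\theta$ agree on at least $3r/4$ blocks. There is only one such codeword, which proves Eq. (10).

For $\xi\in\{0,1\}^W$, define the convex function
$$\varphi_\xi(\theta)=\max_{w\in W}\ \xi_w\big[1-\Gamma(r-w^\top\theta)\big]_+ ,$$
where $[a]_+=\max(a,0)$. All codewords have squared norm $r$. For large $\Gamma$, we therefore have $\varphi_\xi(w)=\xi_w$ for every $w\in W$.

Choose disjoint open neighborhoods $U_w$ of the codewords, and then $\zeta>0$, with these properties:

- on $U_w$, we have $\varphi_\xi\ge1-\varepsilon/\omega$ whenever $\xi_w=1$;
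- on $U_w$, every penalty that is positive at $w$ is at least $\zeta$;
- on $\Theta\setminus\bigcup_wU_w$, the upper $(\mu+2\varepsilon)$-quantile of $\pi(\theta)$ is at least $\zeta$.

The last property can be arranged because this quantile is continuous in $\theta$ and, by Eq. (10), positive on that compact set. Put $M=\omega/(\varepsilon\zeta)$.

Under $P_v$, the loss is $M\pi$, with $\varphi_\xi$ added on an event of probability $\omega/2$ that is disjoint from the block penalties. Such an event exists because $\mu q/(q-1)+\omega/2\le1$. The bits $\xi_w$ are independent with mean $1/2$, except that $\xi_v$ has mean $1/2-4\varepsilon/\omega\ge1/4$. The pairwise divergences are $O(\varepsilon^2/\omega)$.

At $v$, the loss exceeds $1$ with probability at most $\mu$, and it is positive with probability $\mu+\omega/4-2\varepsilon$. Therefore
$$R_0(v)\le\frac14-\frac{2\varepsilon}\omega .$$

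Outside all the neighborhoods, $R_\varepsilon\ge(\varepsilon/\omega)M\zeta=1$. On $U_w$ with $w\ne v$, the loss is at least $1-\varepsilon/\omega$ with probability at least $\mu+\omega/4$, so
$$R_\varepsilon\ge\left(1-\frac\varepsilon\omega\right)\left(\frac14-\frac\varepsilon\omega\right)>\frac14-\frac{2\varepsilon}\omega .$$

Every parameter that is $\varepsilon$-optimal in rank thus lies in $U_v$ and identifies $v$. Lemma 5 gives
$$n\gtrsim\omega\big(d\log(\nu/\varepsilon)+\log(1/\delta)\big)/\varepsilon^2 .$$
Together with Eq. (9), this proves $n\gtrsim N$. ∎

### A.5 Proof of Proposition 1

Let $z$ be uniform on $\{1,\dots,T\}$, with $T$ large. Put $u_z=(1,2^{-z})$ and
$$f_z(\theta)=(1+2\kappa)(5z-u_z^\top\theta).$$
On the unit disk, these functions are nonnegative and strictly increasing in $z$.

For each set $W$ of $k-m$ indices, let $\theta_W$ be the unit vector in the direction of $\sum_{z\in W}u_z$. These vectors are distinct. Since the sum has norm at least $1$, the point $\theta_W$ is the unique minimizer of $\sum_{z\in W}f_z(\theta)+\kappa\|\theta\|^2$ on the disk.

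Choose $\Gamma\ge1$ so that each function $\varphi_W(\theta)=[1-\Gamma(1-\theta_W^\top\theta)]_+$ vanishes at every other $\theta_{W'}$. The loss with index $z$ is
$$s_z=f_z+M\sum_{W:\ z>\min W,\ z\notin W}\varphi_W .$$

Suppose the sampled indices are distinct, and let $W$ consist of those ranked $m+1$ to $k$ in decreasing order. The added terms are nonnegative, so they cannot lower the objective anywhere. At $\theta_W$, they affect only the $m$ largest sampled losses, so the objective there is unchanged. Hence $\theta_W$ is the unique minimizer.

Put $p=(k-2\sqrt k)/n$. By Chebyshev's inequality, with probability at least $3/4$ fewer than $k$ sampled indices lie among the largest $\lfloor pT\rfloor$ indices. For large $T$, the sampled indices are also distinct with probability at least $3/4$. On both events,
$$P(s(\theta_W)\ge M)\ge\frac{\lfloor pT\rfloor-k}T\ge\frac{k-2.5\sqrt k}n .$$
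Since $\mu+\varepsilon=(k-3\sqrt k)/n$, it follows that $R_\varepsilon(\theta_W)\ge M/(2n)$. On the other hand, $R_0(0)\le5(1+2\kappa)T$. Taking $M>10n(1+2\kappa)T$ completes the proof. ∎

### A.6 Proof of Corollary 2

Consider the convex program with objective $\|\theta\|^2$ and constraints $\{y\theta^\top a\ge1\}$, so that $D=d+1$. We have $\mathrm{err}(\theta)\le V(\theta)$, and $V(c\theta)\to\mathrm{err}(\theta)$ as $c\to\infty$. Hence the infimum of $V$ over finite points is $\mathrm{err}^*$.

Put $t=\log(3/\delta)$ and $\bar D=D+t$. Fix a finite point with $V\le\mathrm{err}^*+1/n$. By Bernstein's inequality, with probability at least $1-\delta/3$ it violates at most
$$m=\left\lceil n\,\mathrm{err}^*+C\left(\sqrt{n\,\mathrm{err}^*\,t}+t\right)\right\rceil$$
samples. On this event, $\hat\theta\in\mathcal X_m(S)$.

Let $\Delta=\sqrt{(m+\bar D)\bar D}$, so that $m-n\,\mathrm{err}^*\lesssim\Delta$. Put $j=\min\{m,\lceil C'\Delta\rceil\}$ for a large constant $C'$.

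- If $j<m$, then Eq. (1) gives $V(\hat x_{m-j})<\mathrm{err}^*$ with probability at least $1-\delta/3$. This forces $\hat x_{m-j}=\infty$.
- If $j=m$, then $\hat\theta\preceq x(S)=\hat x_0$, because $\hat\theta$ is the optimum of a sublist of $S$.

In either case $\hat\theta\preceq\hat x_{m-j}$. Since $j\lesssim\Delta$ and $D\log(2+m/D)\lesssim\Delta$, Theorem 1 gives
$$nV(\hat\theta)\le n\,\mathrm{err}^*+C\Delta,$$
outside a further event of probability $\delta/3$. Finally, $\Delta\lesssim\sqrt{n\,\mathrm{err}^*\,\bar D}+\bar D$, which gives the stated bound. ∎
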